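# Lower bounds for finite-rank sufficient dimension reduction on causal graphs with analytic kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Solea, Li and Kim (2025) learn a directed acyclic graph (DAG) by replacing each conditioning set with $d$ sufficient predictors, estimated by generalized sliced inverse regression (GSIR). Their theory takes $d$, the rank of a regression operator, to be finite, and gives the predictors the rate $n^{-1/4}$. We study how far this theory can reach for smooth positive densities on a box.

Suppose that conditioning on the response removes the dependence between two of the conditioning variables. If the predictors are holomorphic within distance $R$ of a point where the local dependence of these two variables is $\ell$, then $d\ge R^2|\ell|/1000$. Explicit examples have $d=2R^2\ell$.

We deduce a barrier for every DAG on at least four nodes that contains an unshielded chain or fork. Under every faithful finite-rank distribution, some predictors cannot be estimated at a polynomial rate by functions of polynomially bounded Gaussian RKHS norm, as long as the kernel parameter $\gamma_n$ is $o(\log n)$. For bounded $\gamma_n$, the best possible rate for these predictors is $\exp\{-\Theta(\log n/\log\log n)\}$. GSIR attains it in our examples, where $\gamma_n\asymp\log n$ restores a polynomial rate. Every other DAG admits a faithful finite-rank distribution on which GSIR converges polynomially. The main tool is a rank inequality for zero-free holomorphic functions of two variables.

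**Keywords:** causality; conditional independence; Gaussian kernel; lower bounds; sufficient dimension reduction

## 1. Introduction

Constraint-based causal discovery relies on the fact that two dependent variables can become independent when a third is held fixed. The simplest instances are the chain $a\to v\to b$ and the fork $a\leftarrow v\to b$. In this paper, we show that this fact conflicts with the finite-rank theory of kernel dimension reduction when the kernel is very smooth, and we quantify the conflict.

Let $X=(X^1,\dots,X^p)$ be faithful to a DAG $\mathsf G$. The PC-algorithm recovers the Markov equivalence class of $\mathsf G$ by testing statements $X^i\perp\!\!\!\perp X^j\mid X^S$. Solea, Li and Kim (2025), henceforth SLK, first replace $X^S$ by a vector $U^{ij,S}$ of sufficient predictors for the response $(X^i,X^j)$. They estimate this vector by GSIR (Lee et al., 2013) with a Gaussian kernel.

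Their analysis assumes, for every $(i,j,S)$, that the conditional expectations of functions of the response span a finite-dimensional space and belong to the reproducing kernel Hilbert space (RKHS). Their Theorem 7 then gives the predictors a rate as fast as $n^{-1/4}$, and their consistency theorems build on it. Finite rank and membership in the RKHS also underlie the rates of Li and Song (2017) and Li and Kim (2024). Choi et al. (2026) sharpen the GSIR rate to nearly $n^{-1/3}$ under further source and eigenvalue conditions.

In a single regression, one is free to postulate a smooth regression function. In a graphical model, the regressions all come from one joint distribution and constrain each other. This raises two questions: which graphs do the assumptions allow, and could a better analysis extend the rate to the others?

### 1.1 Results and contributions

Throughout, the densities are smooth and positive on a box. Our results concern triples $(i,j,S)$ in which the response explains the dependence between two members of $S$.

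First, we bound the number of predictors at such a triple from below by $R^2|\ell|/1000$. Here $R$ is the radius of analyticity of the predictors and $\ell$ is the local dependence of the two members of $S$ (Theorem 3). The bound is attained up to its constant (Theorem 5).

Second, we identify the graphs. For $p\ge4$, such a triple exists under faithfulness whenever $\mathsf G$ has an unshielded chain or fork (Theorem 6). The Gaussian kernel has $R=\infty$, so with it the assumptions of SLK allow only graphs that can be learned from marginal independence tests (Corollary 7).

Third, we show that the rate itself fails at such a triple, under every finite-rank distribution. No estimator of polynomially bounded Gaussian RKHS norm converges polynomially when $\gamma_n=o(\log n)$ (Theorem 9). Our examples show that this threshold has the right order. For bounded $\gamma_n$, they also match the lower bound up to an absolute factor in the base of the exponential (Theorem 10).

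### 1.2 Related work

Membership of conditional expectations in an RKHS is known to be a strong requirement (Fukumizu et al., 2013; Klebanov et al., 2020). A standard objection is that the Gaussian RKHS contains no nonzero constant or polynomial (Steinwart et al., 2006; Minh, 2010). Objections of this kind already restrict the literal assumptions of SLK, but they do not prevent polynomial rates, as Corollary 11(b) shows. Our obstruction is a complex singularity forced by conditional independence, and adding constants to the kernel does not remove it.

Smale and Zhou (2003) and Belkin (2018) showed that balls in a smooth RKHS have limited approximation power. Polynomial rates in regression can be recovered by shrinking the bandwidth (Eberts and Steinwart, 2013) or by exponentially small regularization (Lin and Reimherr, 2025). Our step from singularities to rates is in this tradition and uses Bernstein's classical converse argument. The new point is that the graph forces the target to be singular, however smooth the causal mechanisms are.

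Our analytic inequality, Proposition 4, has two classical special cases with sharp constants. These are Lavrentiev's (1934) inequality for non-overlapping domains and Fejér's (1908) theorem on polynomials with few terms. Its qualitative form for entire functions follows from Borel (1897). Cherry and Eremenko (2011) give related bounds for curves omitting hyperplanes, with constants depending on the hyperplanes. We know of no earlier general bound linear in the rank.

DAGs without unshielded chains or forks are familiar from the study of marginal independence graphs (Pearl and Wermuth, 1994; Drton and Richardson, 2008).

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 contains the population-level results. Section 4 describes the estimators, and Section 5 gives their rates. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Preliminaries and notation

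Let $\mathsf V=\{1,\dots,p\}$. An *unshielded non-collider* of a DAG is a chain $a\to v\to b$ or a fork $a\leftarrow v\to b$ in which $a$ and $b$ are not adjacent. A distribution is *faithful* to $\mathsf G$ if its statements $X^a\perp\!\!\!\perp X^b\mid X^S$ are exactly the d-separations of $\mathsf G$. A *triple* $(i,j,S)$ consists of distinct nodes $i,j$ and a nonempty set $S\subseteq\mathsf V\setminus\{i,j\}$.

**Assumption 1** *The vector $X$ takes values in a product of open intervals $\Omega_1\times\dots\times\Omega_p$, not necessarily bounded, and has a density there. For each $S\subseteq \mathsf V$, the density $f_S$ obtained by integrating out the other coordinates is positive and twice continuously differentiable on $\Omega_S=\prod_{k\in S}\Omega_k$.*

For disjoint sets $W$ and $S$, write $f(w\mid s)=f_{W\cup S}(w,s)/f_S(s)$ and

$$
\mathcal U_{W|S}=\Big\{s\mapsto\int g(w)f(w\mid s)\,dw:\ g\text{ bounded and measurable}\Big\},\qquad d_{W|S}=\dim\mathcal U_{W|S}-1 .
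$$

This space contains the constants, and its members are continuous by Scheffé's lemma. For $W=\{i,j\}$, we write $\mathcal U^{ij}_S$ and $d^{ij}_S$.

When $d^{ij}_S<\infty$, let $U^{ij,S}$ be a vector of centered, uncorrelated, unit-variance functions that span $\mathcal U_S^{ij}$ together with the constants. It is unique up to an orthogonal transformation.

These are the objects studied by SLK. Their Assumption 4 makes each RKHS $\mathcal H_{X^S}$ dense in $L_2$ modulo constants. Their Assumption 3 defines the regression operator $B$, for which $Bg(X^S)-g(X^i,X^j)$ is uncorrelated with every member of $\mathcal H_{X^S}$. By denseness, $Bg$ equals $E\{g(X^i,X^j)\mid X^S\}$ up to a constant. Their Assumption 6 says that $B$ has finite rank. For continuous kernels, the three assumptions therefore imply

$$
d^{ij}_S<\infty\qquad\text{and}\qquad \mathcal U^{ij}_S\subseteq\mathcal H_{X^S}+\mathbb R. \tag{1}
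$$

In that case $d_S^{ij}$ is the rank of $B$, and $U^{ij,S}$ is their vector of sufficient predictors, up to centering and an orthogonal transformation.

For distinct $a,b\in S$, we use the local dependence function of Holland and Wang (1987),

$$
\ell^S_{ab}(s)=\frac{\partial^2\log f_S(s)}{\partial s_a\,\partial s_b}.
$$

Under Assumption 1, it vanishes identically if and only if $X^a\perp\!\!\!\perp X^b\mid X^{S\setminus\{a,b\}}$.

## 3. The number of sufficient predictors

### 3.1 A lower bound

**Definition 1** *Let $W$ and $S$ be disjoint, let $a,b\in S$ be distinct, and put $T=S\setminus\{a,b\}$. We say that $W$ splits $\{a,b\}$ in $S$ if $X^a$ and $X^b$ are dependent given $X^T$ and independent given $(X^T,X^W)$. A triple $(i,j,S)$ splits $\{a,b\}$ if some $W\subseteq\{i,j\}$ does.*

Such triples occur in ordinary runs of the PC-algorithm under faithfulness. Suppose that $i$ d-separates two of its neighbors $a,b$ and has a third neighbor $j$. Then $(i,j,\{a,b\})$ splits $\{a,b\}$, and an error-free run examines it. In the diamond $i\to a\to j$, $i\to b\to j$, the only triple that can remove the edge between $i$ and $j$ is a splitting triple.

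**Definition 2** *A class of functions on $\Omega_S$ has radius at least $R$ at $s$ if each member agrees, near $s$, with a function holomorphic on the polydisc $\{z\in\mathbb C^S:\max_k|z_k-s_k|<R\}$.*

A Gaussian RKHS consists of entire functions, so it has infinite radius whatever the bandwidth.

**Theorem 3** *Suppose that Assumption 1 holds, that $W$ splits $\{a,b\}$ in $S$, and that $\mathcal U_{W|S}$ has radius at least $R$ at $s\in\Omega_S$. Then*

$$
d_{W|S}\ \ge\ \frac{R^2\,|\ell^S_{ab}(s)|}{1000}.
$$

*In particular, if a triple $(i,j,S)$ splits $\{a,b\}$ and $\mathcal U^{ij}_S$ has radius at least $R$ at $s$, then $d^{ij}_S$ obeys the same bound. Condition (1) cannot hold at such a triple with a Gaussian kernel.*

The mechanism is Bayes' formula. The conditional density of $X^W$ is a product of a function of $s_a$ and a function of $s_b$, divided by $f_S$. If it has no singularities, then the interaction term in $f_S$ has no complex zeros. The next result shows that a zero-free function with a strong interaction has large rank.

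**Proposition 4** *Let $r(x,y)=\sum_{k=1}^N\alpha_k(x)\beta_k(y)$, where the $\alpha_k$ and $\beta_k$ are holomorphic on the unit disc. If $r$ has no zeros on the unit bidisc, then*

$$
|\partial_x\partial_y\log r(0,0)|\le500N .
$$

The function $(1+xy)^{N-1}$ shows that the order $N$ cannot be improved. Lavrentiev's inequality concerns $r=u(x)-v(y)$, and Fejér's theorem concerns polynomials in $xy$.

### 3.2 Sharpness of the bound

Fix an integer $m\ge1$ and $0<\lambda\le1/9$. Put $R_0=(m/\lambda)^{1/2}$ and

$$
\varphi(x,z)=1+\sqrt2\sum_{k=1}^m\binom mk^{1/2}\Big(\frac{x}{R_0}\Big)^k\cos kz .
$$

Let $P_{m,\lambda}$ be the distribution of $(X^1,\dots,X^4)$ on $(0,\pi)\times(-1,1)^3$ with density

$$
f(z,w,x,y)\ \propto\ \big(1+\tfrac12w\cos z\big)\,\varphi(x,z)\,\varphi(y,z).
$$

**Theorem 5** *The distribution $P_{m,\lambda}$ satisfies Assumption 1 and is faithful to the DAG with edges $1\to2$, $1\to3$, $1\to4$. For $S=\{3,4\}$, the triple $(1,2,S)$ splits $S$, the space $\mathcal U^{12}_S$ has radius at least $R_0$ at the origin, and*

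$$
\ell^S_{34}(0)=\lambda,\qquad d^{12}_S=2m=2R_0^2\lambda .
$$

This also gives sharpness in terms of kernels. For $R>1$, the kernel $\prod_{k\in S}(1-s_ks_k'/R^2)^{-1}$ is bounded on $(-1,1)^2$. Its RKHS is the Hardy space of the bidisc of radius $R$, which contains the polynomials and so is dense. With $m=\lfloor\lambda R^2\rfloor+1$ we have $R_0>R$, so (1) holds at this triple with $d_S^{12}\le2\lambda R^2+2$.

### 3.3 Consequences for directed acyclic graphs

**Theorem 6** *Let $\mathsf G$ be a DAG on $p\ge4$ nodes.*

*(a) If $\mathsf G$ has an unshielded non-collider, then some triple splits a pair under every distribution faithful to $\mathsf G$.*

*(b) Otherwise, some distribution on $(-1,1)^p$ satisfies Assumption 1, is faithful to $\mathsf G$, and makes every $\mathcal U^{ij}_S$ a finite-dimensional space of polynomials.*

**Corollary 7** *Suppose that $p\ge4$, that Assumption 1 holds, that $X$ is faithful to $\mathsf G$, and that (1) holds at every triple with Gaussian kernels. Then $\mathsf G$ has no unshielded non-collider, and two nodes are adjacent if and only if the corresponding variables are marginally dependent.*

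In this setting, $\binom p2$ marginal independence statements determine the skeleton, and every unshielded path of two edges is a v-structure. Neither conditioning nor dimension reduction is needed to find the equivalence class.

Theorem 3 also applies to the undirected model of Li and Kim (2024). They assume finite rank and a range condition for the regression of the remaining variables on each pair. Take $S=\{a,b\}$ and $W=\mathsf V\setminus S$. Under Assumption 1 and with Gaussian kernels, every missing edge in their model must then be a marginal independence.

## 4. Estimation

The failure of (1) leaves open whether the rate survives under weaker assumptions. From now on we keep finite rank and drop membership in the RKHS.

Fix a triple, and write $d=d^{ij}_S$ and $U=U^{ij,S}$. For an estimator $\hat U$ computed from $n$ independent observations, define

$$
e(\hat U)=\min_{O}\Big[\sum_{l=1}^d\operatorname{var}\{\hat U_l(X^S)-(OU)_l(X^S)\}\Big]^{1/2}.
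$$

Here $O$ ranges over orthogonal matrices, and the variance is taken over a new observation. This loss is dominated by the error in Gaussian RKHS norm.

**Definition 8** *Let $A>0$, and let $\gamma_n>0$ be deterministic. An estimator is of type $(A,\gamma_n)$ if, with probability tending to one, each component is a constant plus a function of norm at most $n^A$ in the RKHS of a kernel*

$$
\exp\Big\{-\sum_{k\in S}\gamma^{(k)}(s_k-s'_k)^2\Big\},\qquad 0<\gamma^{(k)}\le\gamma_n .
$$

*The parameters $\gamma^{(k)}$ may depend on the data.*

Tikhonov regularization with parameters bounded below by a power of $n$ gives polynomially bounded norms. Choosing the bandwidth as the mean pairwise distance gives bounded $\gamma_n$. Thus the definition covers the estimator of SLK under the tuning conditions of their Theorem 7.

For upper bounds, *GSIR* means the following regularized sample version of their problem (8), with $d$ known. Write $Y=(X^i,X^j)$ and $Z=X^S$. Use a fixed Gaussian kernel for $Y$ and the kernel $\exp(-\gamma_n\|s-s'\|^2)$ for $Z$. Let $\eta=n^{-2A}$ with $0<A<1/4$. Take the $d$ leading orthonormal eigenfunctions $\hat\phi_l$ of

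$$
(\hat\Sigma_{ZZ}+\eta I)^{-1/2}\hat\Sigma_{ZY}(\hat\Sigma_{YY}+\eta I)^{-1}\hat\Sigma_{YZ}(\hat\Sigma_{ZZ}+\eta I)^{-1/2},
$$

where the $\hat\Sigma$ are sample covariance operators, and set $\hat U_l=(\hat\Sigma_{ZZ}+\eta I)^{-1/2}\hat\phi_l$. This estimator is of type $(A,\gamma_n)$.

## 5. Asymptotic theory

Write $L_n=\log n/\log\log n$. The distribution is fixed as $n\to\infty$.

### 5.1 Lower bounds on the convergence rate

**Theorem 9** *Suppose that Assumption 1 holds, that $(i,j,S)$ splits $\{a,b\}$, and that $d=d^{ij}_S<\infty$. Let $\hat U$ be any estimator of type $(A,\gamma_n)$.*

*(a) If $\gamma_n=o(\log n)$, then $e(\hat U)$ is not $O_p(n^{-\alpha})$ for any $\alpha>0$.*

*(b) Suppose that $\gamma_n$ is bounded, that $s+[-h,h]^S\subset\Omega_S$ for some $h>0$, and that $\ell=\ell^S_{ab}(s)\ne0$. Then $e(\hat U)$ is not $O_p(\beta^{-AL_n})$ for any*

$$
\beta>\Big\{1+2\Big(\frac{1000\,d}{h^2|\ell|}\Big)^{1/2}\Big\}^2 .
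$$

These bounds hold at each distribution separately, even for an estimator that knows the distribution. No additional smoothness condition can therefore restore the rate within this class of estimators.

### 5.2 Convergence rate of the GSIR estimator

**Theorem 10** *Under $P_{m,\lambda}$, apply GSIR to the triple $(1,2,\{3,4\})$, for which $d=2m$.*

*(a) If $\gamma_n$ is constant, then $e(\hat U)=O_p(\beta^{-AL_n})$ for every $1<\beta<d/(2\lambda)$. No estimator of the same type achieves this with $\beta>4100\,d/\lambda$.*

*(b) If $\gamma_n=(A/17)\log n$, then $e(\hat U)=O_p(n^{-3A/17}+n^{2A-1/2})$.*

Part (a) shows that Theorem 9(b) has the right dependence on the sample size, the norm bound, the number of predictors and the local dependence. Part (b) shows that $o(\log n)$ cannot be replaced by $O(\log n)$ in Theorem 9(a). We have not optimized its exponent.

### 5.3 The graphs that admit polynomial rates

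**Corollary 11** *Let $\mathsf G$ be a DAG on $p\ge4$ nodes. Let $\mathcal P(\mathsf G)$ be the set of distributions that satisfy Assumption 1, are faithful to $\mathsf G$, and have finite rank at every triple.*

*(a) If $\mathsf G$ has an unshielded non-collider, there is a triple at which no estimator of type $(A,\gamma_n)$ with $\gamma_n=o(\log n)$ has a polynomial rate under any member of $\mathcal P(\mathsf G)$.*

*(b) Otherwise, under some member of $\mathcal P(\mathsf G)$, GSIR with constant $\gamma_n$ has $e(\hat U)=O_p(n^{-\alpha})$ at every triple, for every $\alpha<\min(A,1/2-2A)$.*

## 6. Discussion

Under Assumption 1, a theory that gives polynomial rates for all the predictors and covers unshielded chains and forks must change one of its ingredients. It can shrink the bandwidth, use a less smooth kernel, allow superpolynomial norms, or give up finite rank. In our examples a mild change suffices: a bandwidth $\gamma_n^{-1/2}$ of order $(\log n)^{-1/2}$.

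The results have three limits. First, they concern the dimension reduction step. They do not show that the estimated graph is inconsistent, since a test can be correct when its predictors are inaccurate. Second, $d_S^{ij}$ counts linearly independent predictors, as in SLK, and fewer functions may generate the same $\sigma$-field. Discrete distributions are not covered, and our rate bounds do not cover infinite rank, which includes dependent normal variables. Third, Theorem 9 refutes $O_p$ statements, so it bounds the error from below along a subsequence of sample sizes.

We do not know the best constant in Proposition 4. The cases of Lavrentiev and Fejér suggest asking whether $500N$ can be replaced by $N-1$.

## References

M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *Conference on Learning Theory*, 2018.

É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica*, 20, 1897.

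W. Cherry and A. Eremenko. Landau's theorem for holomorphic curves in projective space and the Kobayashi metric on hyperplane complements. *Pure and Applied Mathematics Quarterly*, 7, 2011.

C. F. Choi, Y. Tang, and B. Li. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606, 2026.

M. Drton and T. S. Richardson. Graphical methods for efficient likelihood inference in Gaussian covariance models. *Journal of Machine Learning Research*, 9, 2008.

M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electronic Journal of Statistics*, 7, 2013.

L. Fejér. Über die Wurzel vom kleinsten absoluten Betrage einer algebraischen Gleichung. *Mathematische Annalen*, 65, 1908.

K. Fukumizu, F. R. Bach, and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research*, 8, 2007.

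K. Fukumizu, L. Song, and A. Gretton. Kernel Bayes' rule: Bayesian inference with positive definite kernels. *Journal of Machine Learning Research*, 14, 2013.

P. W. Holland and Y. J. Wang. Dependence function for continuous bivariate densities. *Communications in Statistics: Theory and Methods*, 16, 1987.

I. Klebanov, I. Schuster, and T. J. Sullivan. A rigorous theory of conditional mean embeddings. *SIAM Journal on Mathematics of Data Science*, 2, 2020.

M. A. Lavrentiev. On the theory of conformal mappings. *Trudy Fiz.-Mat. Inst. Steklov*, 5, 1934.

K.-Y. Lee, B. Li, and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *The Annals of Statistics*, 41, 2013.

B. Li and K. Kim. On sufficient graphical models. *Journal of Machine Learning Research*, 25, 2024.

B. Li and J. Song. Nonlinear sufficient dimension reduction for functional data. *The Annals of Statistics*, 45, 2017.

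H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

H. Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 32, 2010.

J. Pearl and N. Wermuth. When can association graphs admit a causal interpretation? In *Selecting Models from Data*. Springer, 1994.

S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Analysis and Applications*, 1, 2003.

E. Solea, B. Li, and K. Kim. Learning causal graphs via nonlinear sufficient dimension reduction. *Journal of Machine Learning Research*, 26, 2025.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

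## Appendix

### Basics of Gaussian kernels and GSIR

Let $\mathcal H_\gamma$ be the RKHS of $\exp(-\gamma\|x-x'\|^2)$ on a subset of $\mathbb R^q$ with nonempty interior. By Steinwart et al. (2006), the functions

$$
\{(2\gamma)^{|\nu|}/\nu!\}^{1/2}\,x^\nu e^{-\gamma\sum_l x_l^2},\qquad \nu\in\mathbb N_0^q,
$$

form an orthonormal basis. By the Cauchy–Schwarz inequality, every $g\in\mathcal H_\gamma$ has an entire extension satisfying

$$
|g(z)|\le\|g\|\exp(2\gamma\|\operatorname{Im}z\|^2). \tag{2}
$$

By rescaling, (2) also holds when the coordinates have different parameters, all at most $\gamma$.

**Lemma 12** *Let $t\ge2$. Suppose that $u$ is real on $[-1,1]^q$, holomorphic near the closed polydisc of radius $t$ about the origin, and bounded by $M$ on that polydisc. For each integer $k\ge1$, there is a $g\in\mathcal H_\gamma$ with*

$$
\sup_{[-1,1]^q}|u-g|\le Me^{q\gamma t^2}t^{-k},\qquad
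\|g\|\le Me^{q\gamma t^2}(k+1)^{q/2}\max\Big(1,\frac{k}{2\gamma t^2}\Big)^{k/2}.
$$

**Proof** Write $v(z)=u(z)e^{\gamma\sum z_l^2}=\sum_\nu v_\nu z^\nu$, and put $g(x)=e^{-\gamma\sum x_l^2}\sum_{|\nu|\le k}v_\nu x^\nu$. On the polydisc, $|v|\le Me^{q\gamma t^2}$.

For $x\in[-1,1]^q$, apply Cauchy's estimate to $\zeta\mapsto v(\zeta x)$. Since $\sum_{k'>k}t^{-k'}\le t^{-k}$, this gives the first bound. The second follows from

$$
\|g\|^2=\sum_{|\nu|\le k}\frac{v_\nu^2\,\nu!}{(2\gamma)^{|\nu|}},\qquad |v_\nu|\le Me^{q\gamma t^2}t^{-|\nu|},\qquad \nu!\le k^{|\nu|}. \qquad\square
$$

The next lemma is a perturbation argument of the kind used by Fukumizu et al. (2007). It does not require the predictors to belong to the RKHS.

**Lemma 13** *Suppose that $1\le d<\infty$ and that*

$$
\omega_n^2=\max_{l\le d}\ \min_{g\in\mathcal H_{\gamma_n}}\{\operatorname{var}(g-U_l)+\eta\|g\|^2\}\to0 .
$$

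*Then GSIR satisfies $e(\hat U)=O_p(\omega_n+\Delta_n)$, where $\Delta_n=n^{2A-1/2}$.*

**Proof** On each of the two RKHSs, put $[g,g']=\operatorname{cov}(g,g')+\eta\langle g,g'\rangle$ and $|g|^2=[g,g]$. A subscript $n$ denotes a sample version.

The kernels are bounded by one, so the sample covariance operators have error $O_p(n^{-1/2})$, uniformly in $\gamma_n$. Since $|g|^2\ge\eta\|g\|^2$, the forms $\operatorname{cov}_n(g,g')$ and $[g,g']_n$ differ from their population versions by $O_p(\Delta_n)|g||g'|$, uniformly in $g$ and $g'$.

The singular value decomposition underlying GSIR gives values $\hat\rho_1\ge\dots\ge\hat\rho_d$ and functions $\hat V_l$ of $Y$. The families $(\hat U_l)$ and $(\hat V_l)$ are orthonormal for $[\cdot,\cdot]_n$, and

$$
\operatorname{cov}_n(g,\hat V_l)=\hat\rho_l\,[g,\hat U_l]_n\qquad\text{for all }g\in\mathcal H_{\gamma_n}. \tag{3}
$$

We first show that $1/\hat\rho_d=O_p(1)$. If $u=E\{v(Y)\mid Z\}$, then $\operatorname{cov}(u,v)=\operatorname{var}(u)$. Hence no nonzero combination of the $U_l$ is uncorrelated with all functions of $Y$. The Gaussian RKHS of $Y$ is dense in $L_2$, so it contains fixed functions $v_1,\dots,v_d$ with $\operatorname{cov}(U_l,v_{l'})=\delta_{ll'}$.

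Let $g_l$ attain the minimum in the definition of $\omega_n$. Then $|g_l|$ and $|v_l|$ are bounded, and $\operatorname{cov}_n(g_l,v_{l'})\to\delta_{ll'}$ in probability. The min–max characterization of singular values gives the claim.

Now put $u_l=E\{\hat V_l(Y)\mid Z\}/\hat\rho_l$, with the sample held fixed. This function belongs to $\mathcal U_S^{ij}$ and has variance $O_p(1)$. Let $g_l^*$ minimize

$$
J_l(g)=\operatorname{var}(g-u_l)+\eta\|g\|^2 .
$$

Then $[g,g_l^*]=\operatorname{cov}(g,u_l)$ for all $g$, and $J_l(g_l^*)=O_p(\omega_n^2)$. Comparing with (3) gives $|\hat U_l-g_l^*|=O_p(\Delta_n)$. Hence

$$
J_l(\hat U_l)=J_l(g_l^*)+|\hat U_l-g_l^*|^2=O_p(\omega_n^2+\Delta_n^2).
$$

Together with the orthonormality of the $\hat U_l$, this gives $\operatorname{cov}(u_l,u_{l'})=\delta_{ll'}+O_p(\omega_n+\Delta_n)$. So, up to constants, $(u_1,\dots,u_d)^\top=MU$ with $MM^\top=I+O_p(\omega_n+\Delta_n)$. Taking $O$ to be the orthogonal polar factor of $M$ completes the proof. $\square$

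### Proof of Proposition 4

Put $L=\partial_x\partial_y\log r$. Replacing $r(x,y)$ by $r(tx,ty)$ and letting $t\uparrow1$ at the end, we may assume that $L$ is bounded. Let

$$
\theta=\max_{|x|,|y|<1}(1-|x|^2)(1-|y|^2)|L(x,y)| .
$$

It suffices to prove $\theta\le500N$, and we may assume $\theta>0$.

*Step 1: normalization.* We use the device from Landau's proof of Bloch's theorem. Composing each variable with an automorphism of the disc preserves $\theta$ and the hypotheses. We may therefore assume $L(0,0)=\theta$.

With $\mu=\max(|x|,|y|)$, we have $|L|\le\theta(1-\mu^2)^{-2}$. This forces the linear terms of $L$ at the origin to vanish. It also gives $|L-\theta|\le13\theta/4$ for $\mu\le3^{-1/2}$. The Schwarz lemma, applied on complex lines through the origin, yields

$$
|L-\theta|\le10\,\theta\mu^2\qquad(\mu\le3^{-1/2}).
$$

Define $\psi(x,y)=\int_0^x\int_0^yL$. Then

$$
e^{\psi(x,y)}=\frac{r(x,y)\,r(0,0)}{r(x,0)\,r(0,y)}
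$$

is again a sum of $N$ products. For $\mu\le1/10$, Cauchy's estimate on a circle of radius $1/10$ gives $|\partial_xL|\le4\theta$. Thus, for $\mu\le1/10$,

$$
|\psi_{xy}-\theta|\le0.1\,\theta,\qquad|\psi_{xx}|\le0.4\,\theta,\qquad|\psi_x|\le1.1\,\theta|y| . \tag{4}
$$

*Step 2: separated peaks.* For $y$ in the disc $D_0=\{|y|<1/11\}$, consider

$$
\Phi_y(x)=\operatorname{Re}\psi(x,y)-\theta|x|^2/2,\qquad|x|\le1/10 .
$$

Its real Hessian has eigenvalues $-\theta\pm|\psi_{xx}|\le-0.6\,\theta$. On the boundary, its outward radial derivative is at most $1.1\,\theta|y|-\theta/10<0$. Hence $\Phi_y$ has a unique maximizer $\xi(y)$. This point is interior, depends continuously on $y$, and satisfies $\psi_x(\xi(y),y)=\theta\,\overline{\xi(y)}$.

For $\xi=\xi(y)$ and $\xi'=\xi(y')$, it follows that

$$
\psi_x(\xi,y)-\psi_x(\xi,y')=\theta(\bar\xi-\bar\xi')+\psi_x(\xi',y')-\psi_x(\xi,y').
$$

By (4), $0.9\,|y-y'|\le1.4\,|\xi-\xi'|$. Strong concavity now gives

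$$
\Phi_y(\xi')-\Phi_y(\xi)\le-0.3\,\theta|\xi-\xi'|^2\le-0.123\,\theta|y-y'|^2. \tag{5}
$$

*Step 3: the trace bound for rank.* On $L_2(D_0)$ with area measure, consider the integral operator with kernel

$$
M(y',y)=\frac{\exp\{\psi(\xi(y'),y)-\theta|\xi(y')|^2/2\}}{\exp\{\psi(\xi(y),y)-\theta|\xi(y)|^2/2\}} .
$$

This kernel is a sum of $N$ products of bounded functions, so the operator has rank at most $N$. Since $M(y,y)=1$, its trace is $|D_0|=\pi/121$. By (5),

$$
\|M\|_{\rm HS}^2\le|D_0|\int_{\mathbb C}e^{-0.246\,\theta|y|^2}\,dy=\frac{\pi|D_0|}{0.246\,\theta}.
$$

The standard inequality $|\operatorname{tr}M|^2\le N\|M\|^2_{\rm HS}$ gives $N\ge0.246\,\theta/121\ge\theta/500$. $\square$

### Proof of Theorem 3

We may assume that $d=d_{W|S}$ is finite. For each $w$, the function $f(w\mid\cdot)$ is a pointwise limit of members of $\mathcal U_{W|S}$, obtained by averaging over small cubes about $w$. A finite-dimensional space is closed under pointwise limits. Therefore

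$$
f(w\mid\cdot)=\sum_{k=0}^dc_k(w)\,u_k(\cdot)
$$

for a basis $u_0,\dots,u_d$ of $\mathcal U_{W|S}$.

Fix the coordinates in $S\setminus\{a,b\}$ at their values in $s$. Denote the other two by $x$ and $y$, translated so that $s$ corresponds to $(0,0)$. Write $F(x,y)$ for $f_S$ and $K(x,y,w)$ for $f(w\mid\cdot)$.

Let $D=\{z\in\mathbb C:|z|<R\}$. There is a real interval $J$ about zero such that every $u_k$ extends holomorphically from $J^2$ to $D^2$. This extends $K(\cdot,\cdot,w)$ for every $w$. On $J^2$, define

$$
r(x,y)=\frac{F(x,y)F(0,0)}{F(x,0)F(0,y)}.
$$

By conditional independence and continuity, for each $w$ the joint density $KF$ is the product of a function of $x$ and a function of $y$. Hence

$$
K(x,y,w)\,r(x,y)=\frac{K(x,0,w)\,K(0,y,w)}{K(0,0,w)}\qquad\text{on }J^2. \tag{6}
$$

*The function $r$ extends with rank at most $d+1$.* The functions $K(x,0,\cdot)$, $x\in J$, span a subspace of $\operatorname{span}(c_0,\dots,c_d)$. Choose a basis $K(x_l,0,\cdot)$ with $x_l\in J$. By the identity theorem, $K(x,0,\cdot)$ stays in this subspace for all $x\in D$. Arguing in the same way for $y$, we obtain

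$$
K(x,0,\cdot)=\sum_l\alpha_l(x)K(x_l,0,\cdot),\qquad K(0,y,\cdot)=\sum_{l'}\beta_{l'}(y)K(0,y_{l'},\cdot).
$$

Each sum has at most $d+1$ terms, with coefficients holomorphic on $D$. Substitute these in (6) and integrate over $w$. Since $\int K\,dw=1$ on $J^2$,

$$
r(x,y)=\sum_{l,l'}\alpha_l(x)\,\beta_{l'}(y)\,r(x_l,y_{l'}).
$$

This extends $r$ to $D^2$ as a sum of at most $d+1$ products. By the identity theorem, (6) and the relations $r(x,0)=r(0,y)=1$ hold throughout $D^2$.

*The extension has no zeros.* Fix any $w$. Since $K(0,0,w)>0$, the zero sets $Z_1$ of $K(\cdot,0,w)$ and $Z_2$ of $K(0,\cdot,w)$ have no accumulation points in $D$. By (6), $r(x,y)=0$ implies $x\in Z_1$ or $y\in Z_2$.

Suppose that $r(x^*,y^*)=0$. The function $r(\cdot,y^*)$ is not identically zero, because $r(0,y^*)=1$. Take a disc about $x^*$ that contains no point of $Z_1\setminus\{x^*\}$. By Hurwitz's theorem, $r(\cdot,y)$ has a zero in this disc for all $y$ close to $y^*$.

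If $y$ is close enough to $y^*$ and differs from it, then $y\notin Z_2$, so that zero must be $x^*$. Thus $r(x^*,\cdot)$ vanishes near $y^*$, and hence on all of $D$. This contradicts $r(x^*,0)=1$.

*Conclusion.* Applying Proposition 4 to $r(Rx,Ry)$ gives $R^2|\ell^S_{ab}(s)|\le500(d+1)$. This is at most $1000d$ when $d\ge1$. When $d=0$, $K$ does not depend on $(x,y)$, so (6) gives $r\equiv1$ and $\ell^S_{ab}(s)=0$.

The statement for triples follows from $\mathcal U_{W|S}\subseteq\mathcal U^{ij}_S$ for $W\subseteq\{i,j\}$. If (1) held with a Gaussian kernel, we could choose $s$ with $\ell^S_{ab}(s)\ne0$ and let $R\to\infty$, a contradiction. $\square$

### Proof of Theorem 5

Since $\binom mkR_0^{-2k}\le\lambda^k\le9^{-k}$, we have $|\varphi-1|\le\sqrt2/2$ for $|x|\le1$. So Assumption 1 holds. The factorization of the density gives all the conditional independences required by the DAG.

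For faithfulness, note that each of the three factors equals one when its leaf variable is zero. Its derivative in that variable at zero is a positive multiple of $\cos z$. Hence the mixed logarithmic derivative in $z$ and any leaf variable is not identically zero, whichever other leaves are conditioned on.

Next consider two leaves, with the third either fixed at zero or integrated out. Their density is proportional to the integral of their two factors against a probability measure $\nu$ with positive density on $(0,\pi)$. Its mixed logarithmic derivative at the origin is a positive multiple of $\operatorname{var}_\nu(\cos z)>0$. This covers all d-connected pairs. In particular, $W=\{1\}$ splits $\{3,4\}$.

The functions $1,\sqrt2\cos z,\sqrt2\cos2z,\dots$ are orthonormal under the uniform distribution on $(0,\pi)$. Therefore $f_S(x,y)\propto(1+xy/R_0^2)^m$, and $\ell^S_{34}(0)=m/R_0^2=\lambda$. Moreover,

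$$
f(z,w\mid x,y)=\frac{(1+\frac12w\cos z)\,\varphi(x,z)\,\varphi(y,z)}{2\pi\,(1+xy/R_0^2)^m}.
$$

Every member of $\mathcal U_S^{12}$ is thus a polynomial divided by $(1+xy/R_0^2)^m$, and is holomorphic for $|x|,|y|<R_0$.

As $(x,y)$ varies, the products $\varphi(x,\cdot)\varphi(y,\cdot)$ span the same space as $\cos kz\cos lz$, $0\le k,l\le m$. This is the space of polynomials in $\cos z$ of degree at most $2m$. The displayed kernel therefore has rank $2m+1$, and $d^{12}_S=2m$. $\square$

### Proof of Theorem 6 and Corollary 7

(a) Let $a$ and $b$ be the ends of an unshielded non-collider. They are not adjacent, so some set d-separates them. Let $M$ be a smallest such set. It is nonempty, because the non-collider d-connects $a$ and $b$ given the empty set.

If $|M|\ge2$, take $W=\{i,j\}\subseteq M$. If $M=\{i\}$, take $W=\{i\}$ and any $j\notin\{a,b,i\}$. Put $S=(M\setminus W)\cup\{a,b\}$. By minimality and faithfulness, $W$ splits $\{a,b\}$ in $S$.

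(b) Now every proper descendant of a node is a child of it, and any two children of a node are adjacent. We first claim that

$$
\text{nonadjacent }a,b\text{ are d-connected given }S\iff a,b\text{ have a common child in }S. \tag{7}
$$

A common child in $S$ clearly d-connects them. Conversely, a d-connecting path lies in the subgraph induced by $S\cup\{a,b\}$ and its ancestors. In this subgraph, a node $v$ and its descendants form a complete graph, so they include exactly one sink $t(v)$. This sink lies in $S\cup\{a,b\}$.

Adjacent nodes have the same sink, so $t(a)=t(b)$. Since $a$ and $b$ are not adjacent, this sink is neither of them. It is therefore a common child in $S$, which proves (7).

Let $\mathcal T$ consist of the node sets of all edges and all v-structures. By (7), any two nodes $a,b$ are d-connected given $S$ if and only if

$$
\{a,b\}\subseteq T\subseteq S\cup\{a,b\}\quad\text{for some }T\in\mathcal T. \tag{8}
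$$

For each node $v$, choose nonzero polynomials $g_{T,v}$, indexed by the sets $T\ni v$ and bounded in absolute value by one on $[-1,1]$. Choose them in turn, making each orthogonal in $L_2[-1,1]$ to all products of distinct earlier ones, including the empty product. Then each is nonconstant, and every nonempty product of distinct ones has integral zero.

For $|\theta_T|<1$, put

$$
f(x)=2^{-p}\prod_{T\in\mathcal T}\Big\{1+\theta_T\prod_{v\in T}g_{T,v}(x_v)\Big\}.
$$

Averaging over $x_v$ deletes exactly the factors with $v\in T$. Hence $f$ is a positive density, and $f_S$ is $2^{-|S|}$ times the product over $T\subseteq S$. Every conditional density $f_{W\cup S}/f_S$ is therefore a polynomial. So every $\mathcal U^{ij}_S$ is a finite-dimensional space of polynomials.

It remains to obtain faithfulness. Let $F=f_{S\cup\{a,b\}}$. The statement $X^a\perp\!\!\!\perp X^b\mid X^S$ holds exactly when

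$$
F\,\partial_a\partial_bF-\partial_aF\,\partial_bF\equiv0 .
$$

If (8) fails, no factor of $F$ involves both variables, and this identity holds. If (8) holds for some $T$, the left side is a nonzero polynomial in $(\theta,x)$, as one sees by setting all parameters except $\theta_T$ to zero. There are finitely many choices of $(a,b,S)$, so almost every $\theta$ gives a faithful distribution.

For Corollary 7, part (a) and Theorem 3 exclude unshielded non-colliders. Then (7) with $S=\emptyset$, together with faithfulness, gives the adjacency statement. $\square$

### Proof of Theorem 9

In both parts, choose $s$ and $h$ as in (b). This is possible because $\ell^S_{ab}\not\equiv0$. Translate and rescale so that $s=0$ and $h=1$, which multiplies $\ell$ and $\gamma_n$ by $h^2$.

Put $q=|S|$ and $Q=[-1,1]^q$. For a component $u$ of $U$, let $E_k(u)$ be its $L_2(Q)$-distance from the polynomials of total degree at most $k$.

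We first record Bernstein's converse argument:

$$
\limsup_kE_k(u)^{1/k}<(1+2R)^{-1}\quad\Longrightarrow\quad u\text{ has radius at least }R\text{ at }0. \tag{9}
$$

To see this, expand $u$ in orthonormal products of Legendre polynomials. Each coefficient of total degree $k+1$ is at most $E_k(u)$ in absolute value. Laplace's formula

$$
P_l(z)=\frac1\pi\int_0^\pi\big(z+\sqrt{z^2-1}\,\cos\phi\big)^l\,d\phi
$$

gives $|P_l(z)|\le(1+2|z|)^l$. The normalizing constants and the number of terms of each degree grow polynomially. The series therefore converges uniformly on the polydisc of radius $R$. Its sum agrees with the continuous function $u$ near zero, which proves (9).

Now suppose that $e(\hat U)=O_p(r_n)$. For some $C$ and every large $n$, there is a realization that satisfies both $e(\hat U)\le Cr_n$ and the norm bound of Definition 8. Apply $O^\top$ to it, and use (2) and the fact that $f_S$ is bounded below on $Q$. We obtain constants $c_n$ and entire functions $g_n$ with

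$$
\|u-c_n-g_n\|_{L_2(Q)}\le Cr_n,\qquad|g_n(z)|\le Cn^A\exp(2\gamma_n\|\operatorname{Im}z\|^2).
$$

Truncate the Taylor series of $g_n$ at total degree $k$, and bound the remainder as in Lemma 12. For all $t\ge2$, all $k$ and all large $n$,

$$
E_k(u)\le Cr_n+Cn^Ae^{2q\gamma_nt^2}t^{-k}, \tag{10}
$$

where $C$ does not depend on $t$, $k$ or $n$.

(a) Let $r_n=n^{-\alpha}$ and fix $t\ge2$. Since $\gamma_n=o(\log n)$, we have $e^{2q\gamma_nt^2}\le n$ for large $n$. Taking $n=\lceil t^{k/(A+1+\alpha)}\rceil$ in (10) gives

$$
\limsup_kE_k(u)^{1/k}\le t^{-\alpha/(A+1+\alpha)} .
$$

Since $t$ is arbitrary, (9) shows that $\mathcal U^{ij}_S$ has radius at least $R$ at the origin for every $R$. This contradicts Theorem 3.

(b) Let $r_n=\beta^{-AL_n}$ and fix $0<\delta<1$. In (10), take $t=\sqrt k$ and $n=\lceil k^{(1-\delta)k/(2A)}\rceil$. The second term is at most $C^kk^{-\delta k/2}$, and $AL_n=(1-\delta+o(1))k/2$. Letting $k\to\infty$ and then $\delta\downarrow0$ gives

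$$
\limsup_kE_k(u)^{1/k}\le\beta^{-1/2}.
$$

By (9), $\mathcal U^{ij}_S$ has radius at least $R$ for every $R<(\sqrt\beta-1)/2$. By the condition on $\beta$, some such $R$ violates Theorem 3. $\square$

### Proof of Theorem 10 and Corollary 11

Under $P_{m,\lambda}$, the predictors are holomorphic on the bidisc of radius $R_0\ge3$, and $R_0^2=d/(2\lambda)$. We bound $\omega_n$ by Lemma 12 with $q=2$ and then apply Lemma 13.

For Theorem 10(a), fix $2\le t<R_0$ and $0<\delta<1$, and take $k=\lfloor2A(1-\delta)L_n\rfloor$. The approximants have error $O(t^{-k})$ and norm at most

$$
C^kk^{k/2}=n^{A(1-\delta)+o(1)}.
$$

Since $\sqrt\eta=n^{-A}$, it follows that

$$
\omega_n+\Delta_n=O\big(t^{-2A(1-\delta)L_n}\big).
$$

Taking $t$ close to $R_0$ and $\delta$ close to zero proves the upper bound. The lower bound is Theorem 9(b) with $s=0$ and $h$ close to one, because $d/\lambda\ge18$ implies

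$$
\{1+2(1000\,d/\lambda)^{1/2}\}^2<4100\,d/\lambda .
$$

For Theorem 10(b), take $t=2$ and $k=\lceil16\gamma_n\rceil$. The error is $O(e^{8\gamma_n}2^{-16\gamma_n})=O(e^{-3\gamma_n})$. The norm is $O(\gamma_ne^{8\gamma_n}2^{8\gamma_n})=O(e^{14\gamma_n})$. With $\gamma_n=(A/17)\log n$, this gives $\omega_n=O(n^{-3A/17})$.

Corollary 11(a) follows from Theorems 6(a) and 9(a). For Corollary 11(b), use the distribution of Theorem 6(b). There is nothing to estimate when $d=0$. Otherwise each predictor is a polynomial, and we apply Lemma 12 with $k=\lfloor2AL_n\rfloor$ and $t=\sqrt k$. The error is at most $C^kk^{-k/2}=n^{-A+o(1)}$, and the norm is at most $C^k=n^{o(1)}$. Thus $\omega_n\le n^{-A+o(1)}$, and Lemma 13 gives the stated rate. $\square$
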